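# Minimax rates for the spectrum and the explained variance in functional principal component analysis under synchronous design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the whole eigenvalue sequence of a $\gamma$-Hölder covariance kernel can be recovered from $n$ Gaussian curves, observed with Gaussian errors at $p$ common design points. Holzmann and Wilk showed that single eigenvalues have the minimax rate $\max(p^{-\gamma},n^{-1/2})$, uniformly in the index. This rate persists in $\ell_2$, but we show that it fails in $\ell_q$ for every $1\le q<2$. For $\gamma>1/2$, $\gamma\ne3/2$, known error variance and designs with gaps of order at most $1/p$, the minimax rate in $\ell_1$ is
$$\max\Big(p^{-\frac{\gamma(2\gamma+1)}{2\gamma+2}},\ (np^2)^{-\frac{\gamma}{2\gamma+3}}\,(\log np)^{-\min(1,\frac{4\gamma}{2\gamma+3})},\ n^{-1/2}\Big).$$
This is also the minimax rate for the variance explained by the first $K$ components, uniformly in $K$. For $\gamma=3/2$ our bounds differ by at most a factor $\log\log(np)$. The lower bound holds for every design. Up to logarithms, the transition to the parametric rate thus moves from $p=n^{1/(2\gamma)}$ to $p=n^{3/(4\gamma)}$.

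## 1 Introduction

In functional principal component analysis, the eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ of the covariance operator are commonly used through their partial sums $V_K=\lambda_1+\dots+\lambda_K$. The curve $K\mapsto V_K$ of explained variances guides the choice of the number of components. It therefore has to be estimated for many values of $K$ at once.

Under asynchronous random sampling, a fixed eigenvalue can be estimated at the parametric rate (Hall et al., 2006). Individual components of growing index are treated by Zhou et al. (2025) and Yan and Yao (2026). Under synchronous design, a discretization error $p^{-\gamma}$ arises for the mean function (Cai and Yuan, 2011), the covariance kernel (Berger and Holzmann, 2024) and the eigenfunctions (Belhakem et al., 2025; Bourarach et al., 2026). Bourarach et al. (2026) also gave a lower bound for eigenvalues. Holzmann and Wilk (2026) then found the minimax rate $\max(p^{-\gamma},n^{-1/2})$ for eigenvalues, and attained it simultaneously for all indices by transferring a rate for the kernel through Weyl's inequality.

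The total variance $V_\infty$ can be estimated at this rate, too, so one might expect the same of every $V_K$. We show that this is false. First, there are two kernels that agree on the design and whose first $K$ eigenvalues all differ in the same direction, each by order $p^{-\gamma}K^{-1/2}$ or more. Positive semidefiniteness permits this up to $K\asymp p^{\gamma/(\gamma+1)}$, which leads to a new discretization exponent. Second, the observational errors, which do not affect the rate for a single eigenvalue, create an intermediate regime of polynomial width.

We prove matching upper bounds, including the logarithmic factor, for Gaussian processes and errors, known error variance, designs without large gaps, and $\gamma>1/2$. The only exception is $\gamma=3/2$, where the exponent of the logarithm has an elbow and a factor $\log\log(np)$ remains. In the intermediate regime the spectrum can be estimated faster than the operator in trace norm, so the optimal rate cannot be transferred from a trace-norm rate.

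Logarithmic gains from polynomial approximation, and lower bounds from moment matching, go back to Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016). Moment methods for spectra of finite matrices were developed by Kong and Valiant (2017) and by Thépaut and Verzelen (2021), who obtain a logarithmic gain for the singular values of a matrix in Gaussian noise. Koltchinskii (2024) estimates smooth trace functionals of covariance operators from fully observed data. We use the same bias reduction as he does, which is due to Jiao and Han (2020). The additional difficulty here is that the eigenvalues range over many scales, and that the eigenfunctions may have high-frequency parts. We deal with this by counting eigenvalues after a congruence transformation.

Section 2 states the model, the lower bounds and the upper bounds. Section 3 contains their proofs, and two technical lemmas are proved in the appendix.

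## 2 Optimal rates for estimating the spectrum and the explained variance

### 2.1 The model

As in Holzmann and Wilk (2026), we observe
$$Y_{i,j}=\mu(x_j)+Z_i(x_j)+\varepsilon_{i,j},\qquad i=1,\dots,n,\quad j=1,\dots,p, \tag{1}$$
at deterministic points $x_1<\dots<x_p$ in $[0,1]$, with unknown $\mu$. The errors are i.i.d. $\mathcal N(0,\sigma_0^2)$, where $\sigma_0>0$ is fixed and known. They are independent of the $Z_i$, which are i.i.d. copies of a process $Z$ with covariance kernel $\Gamma$.

Let $r$ be the largest integer strictly below $\gamma$. The class $\mathcal H(\gamma,L)$ consists of the functions on $[0,1]^2$ whose partial derivatives of order at most $r$ are bounded by $L$, and whose derivatives of order $r$ are $(\gamma-r)$-Hölder with constant $L$. We assume that $Z$ belongs to
$$\mathcal P_{\mathcal G}(\gamma;L)=\{Z\text{ centered Gaussian process}\mid \Gamma\in\mathcal H(\gamma,L)\}.$$
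Let $\lambda=(\lambda_k)_{k\ge1}$ be the decreasingly ordered eigenvalues of the integral operator $T_\Gamma$, and let $V_K=\sum_{k\le K}\lambda_k$. No spectral gap is assumed. Set
$$d_p=p^{-\frac{\gamma(2\gamma+1)}{2\gamma+2}},\qquad b_{n,p}=(np^2)^{-\frac{\gamma}{2\gamma+3}}(\log np)^{-\min(1,\frac{4\gamma}{2\gamma+3})},\qquad a_{n,p}=\max\big(d_p,\,b_{n,p},\,n^{-1/2}\big).$$

We write $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$ for the operator, Hilbert–Schmidt and trace norms, and $\lambda_k(A)$ for the ordered eigenvalues of $A$. Constants, including those implied by $\lesssim$ and $\asymp$, may depend on $\gamma$, $L$, $\sigma_0$ and on $C_0$ in Assumption 1 below.

### 2.2 Lower bounds

The first result isolates the effect of the design.

**Theorem 1.** *Let $\gamma,L>0$. There is a $c>0$ such that for every design and every $K\in\{1,2,4,8,\dots\}$ with $2K\le p^{\gamma/(\gamma+1)}$, there are two processes in $\mathcal P_{\mathcal G}(\gamma;L)$ whose kernels $\Gamma_0,\Gamma_1$ agree at all pairs of design points and satisfy*
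$$\lambda_k(T_{\Gamma_1})-\lambda_k(T_{\Gamma_0})\ge c\,p^{-\gamma}K^{-1/2},\qquad k=1,\dots,K.$$

**Remark 2** (Relation to Holzmann and Wilk, 2026). The case $K=1$ is their discretization bound for the first eigenvalue. Their upper bound $\max(p^{-\gamma},n^{-1/2})$ is stated in $\ell_\infty$. Under Assumption 1 it is also attainable in $\ell_2$ and for $V_\infty$, as we note after Lemma 9.

It does not extend to any smaller $q$. The two processes in Theorem 1 give the same distribution to the data. Taking $K$ maximal, we see that for $1\le q\le2$, large $p$ and any $n$, the minimax risk in $\ell_q$ is at least of order
$$p^{-\gamma+\frac{\gamma}{\gamma+1}\left(\frac1q-\frac12\right)}. \tag{2}$$
For $q=1$ this is $d_p$, and the bound $d_p$ already applies to the single number $V_K$. By Lemma 9 and Hölder's inequality, under Assumption 1 the order (2) is attained if the values $\Gamma(x_j,x_{j'})$ are known.

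**Theorem 3.** *Let $\gamma>1/2$. There is a $c>0$ such that in model (1), for arbitrary designs,*
$$\liminf_{n,p\to\infty}\ \inf_{\hat V}\ \sup_{Z\in\mathcal P_{\mathcal G}(\gamma;L)}\mathbb P\Big(\sup_{K\ge1}|\hat V_K-V_K|\ge c\,a_{n,p}\Big)>0,$$
*where $\hat V$ ranges over all estimators of the sequence $(V_K)$. This holds even if $\mu=0$ is known.*

### 2.3 Upper bounds

**Assumption 1.** There is a constant $C_0$ such that each subinterval of $[0,1]$ of length $C_0/p$ contains a design point.

**Theorem 4.** *Consider model (1) under Assumption 1, with $\gamma>1/2$ and $\gamma\neq3/2$. There is an estimator $\hat\lambda$, depending on $\gamma,L,\sigma_0,C_0$, such that for all sufficiently large $n$ and $p$,*
$$\sup_{\mu}\ \sup_{Z\in\mathcal P_{\mathcal G}(\gamma;L)}\mathbb E\sum_{k\ge1}|\hat\lambda_k-\lambda_k|\lesssim a_{n,p}.$$
*For $\gamma=3/2$ this holds with $b_{n,p}$ replaced by $b_{n,p}\log\log(np)$.*

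The partial sums of $\hat\lambda$ satisfy $\sup_K|\hat V_K-V_K|\le\|\hat\lambda-\lambda\|_{\ell_1}$. Hence, for $\gamma\ne3/2$, Theorems 3 and 4 identify $a_{n,p}$ as the minimax rate for both losses.

**Remark 5** (The three regimes). Up to logarithms, $d_p$ dominates for $p\le n^{(2\gamma+2)/(4\gamma^2+4\gamma-1)}$, and $b_{n,p}$ dominates from there to $p=n^{3/(4\gamma)}$. In the setting of Theorem 4 with $\gamma\neq3/2$, the rate $n^{-1/2}$ is attainable if and only if
$$p\gtrsim n^{\frac3{4\gamma}}\,(\log n)^{-\min\left(2,\ 1+\frac3{2\gamma}\right)}.$$
For example, if $\gamma=1$ and $p\asymp\sqrt n$, each eigenvalue and the total variance can be estimated at rate $n^{-1/2}$, whereas the minimax rate for the curve $(V_K)$ is $n^{-3/8}$.

**Remark 6** (Limits of the transfer from kernels to eigenvalues). For symmetric matrices, the Lidskii–Mirsky inequality (Bhatia, 1997) states that
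$$|||\operatorname{diag}(\lambda(A)-\lambda(A'))|||\le|||A-A'|||\quad\text{for every unitarily invariant norm.} \tag{3}$$
By approximation it extends to positive trace class operators. It suggests deriving $\ell_1$-bounds from trace-norm bounds. However, we show at the end of Section 3.2 that for large $n$ and $p$,
$$\inf_{\hat T}\sup_{Z\in\mathcal P_{\mathcal G}(\gamma;L)}\mathbb E\|\hat T-T_\Gamma\|_{\rm tr}\gtrsim(np^2)^{-\gamma/(2\gamma+3)}. \tag{4}$$
So this route cannot yield $b_{n,p}$, whichever kernel estimator is used.

**Remark 7** (On the proof of Theorem 4). We represent the operator by a matrix $\Sigma$ and estimate the number $N(\tau)$ of eigenvalues above each level $\tau$. By Sylvester's law of inertia, $N(\tau)$ is the number of positive eigenvalues of $W^{-1/2}(\Sigma-\tau I)W^{-1/2}$, for any positive definite $W$. We can therefore damp the errors at high frequencies without changing the target. The count is then approximated by the trace of an analytic function, which is estimated with bias reduction of order $\log(np)$.

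## 3 Proofs

### 3.1 Proof of Theorem 1

Fix a smooth $\varphi\ge0$ with compact support in $(0,1)$ and $\int\varphi^2=1$, which equals a constant $\varphi_0>0$ on $[1/3,2/3]$. For $u,u'\le1$, the function $\varphi((x-t)/u)\,\varphi((y-t')/u')$ has Hölder norm $\lesssim\min(u,u')^{-\gamma}$. The Hölder norm of a sum of functions with disjoint supports is at most twice the largest of their norms.

Given $m\in\mathbb N$, divide $[0,1]$ into $2m$ intervals of equal length. At least $m$ of them contain at most $p/m$ design points in their interior. Choose $m$ such intervals $I_l$, with left endpoints $t_l$, and put $e_l(x)=\sqrt{2m}\,\varphi(2m(x-t_l))$. These functions are orthonormal, and
$$\sum_{l,l'}A_{ll'}\,e_l(x)e_{l'}(y)\quad\text{has Hölder norm}\ \lesssim m^{\gamma+1}\max_{l,l'}|A_{ll'}|. \tag{5}$$

Now let $m=2K$ and $q=\lceil p/m\rceil$. Split the middle third of $I_l$ into $2q$ cells of length $u=(12mq)^{-1}\asymp1/p$, and select $q$ cells with no design point in their interior. Let
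$$g_l(x)=\sqrt{2m}\sum_t\varphi((x-t)/u),$$
where $t$ runs through the left endpoints of the selected cells. Then $g_l$ vanishes on the design, and $\langle g_l,e_{l'}\rangle=\kappa\,1_{l=l'}$ with $\kappa=\frac16\varphi_0\int\varphi$.

Let $U$ be $m^{-1/2}$ times Sylvester's Hadamard matrix of order $m$. It is symmetric, its entries are $\pm m^{-1/2}$, and its eigenvalues are $1$ and $-1$, each of multiplicity $K$. It plays the role that Rudin–Shapiro signs play in classical examples of Hölder functions with non-summable Fourier coefficients.

For a small constant $c_0$, set $v=c_0m^{-\gamma-1}$ and $\eta=c_0p^{-\gamma}m^{-1/2}$. Let $(\xi,\xi')$ be a centered Gaussian vector in $\mathbb R^{2m}$ with covariance matrix
$$\begin{pmatrix}v(2I+U)&\eta U\\ \eta U&\eta^2v^{-1}I\end{pmatrix}.$$
This matrix is positive semidefinite, since the Schur complement of its lower right block is $v(I+U)$. The processes
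$$Z^{(0)}=\sum_l\xi_le_l,\qquad Z^{(1)}=Z^{(0)}+\sum_l\xi_l'g_l$$
coincide on the design.

The kernel $\Gamma_1$ consists of four sums, over the products $e_l\otimes e_{l'}$, $e_l\otimes g_{l'}$, $g_l\otimes e_{l'}$ and $g_l\otimes g_l$. The first sum is $\Gamma_0$. Up to constants, the Hölder norms of the first sum, the two mixed sums and the last sum are at most
$$v\,m^{\gamma+1}=c_0,\qquad \eta m^{-1/2}\cdot m\,p^\gamma=c_0,\qquad \eta^2v^{-1}m\,p^\gamma=c_0\,m^{\gamma+1}p^{-\gamma}\le c_0,$$
respectively. Thus both kernels lie in $\mathcal H(\gamma,L)$ for small $c_0$.

We have $\lambda_k(T_{\Gamma_0})=3v$ for $k\le K$. The compression of $T_{\Gamma_1}$ to the span of the $e_l$ is the covariance matrix of $\xi+\kappa\xi'$, namely
$$v(2I+U)+2\kappa\eta U+\kappa^2\eta^2v^{-1}I.$$
By the Courant–Fischer theorem, $\lambda_k(T_{\Gamma_1})\ge3v+2\kappa\eta$ for $k\le K$. ∎

### 3.2 Proof of Theorem 3

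The term $d_p$ follows from Theorem 1 with $K$ maximal. The term $n^{-1/2}$ follows by comparing constant processes with variances $L/2$ and $(1+n^{-1/2})L/2$, for which the Kullback–Leibler divergence of the samples is bounded.

For $b_{n,p}$ we may assume that
$$(np^2)^{1/(2\gamma+3)}\le n^{1/(2\gamma)}, \tag{6}$$
since otherwise $b_{n,p}\le n^{-1/2}$. The next lemma follows Lepski et al. (1999) in case (a) and Wu and Yang (2016) in case (b).

**Lemma 8.** *Let $D\in\mathbb N$, and let either (a) $t=1/2$ and $\Delta=c/D$ for a small absolute constant $c$, or (b) $t=1/(16D^2)$ and $\Delta=t/4$. Then there are probability measures $\pi_0,\pi_1$ on $[0,1]$, with equal moments up to order $D$ and with means at most $2t$, such that $|\int(a-t)_+\,\mathrm d(\pi_1-\pi_0)(a)|\ge\Delta$.*

*Proof.* Suppose that a continuous $f$ on a compact interval has uniform distance $E$ from the polynomials of degree at most $D$. By the Hahn–Banach and Riesz theorems, there are two probability measures on the interval with equal moments up to order $D$ whose integrals of $f$ differ by $2E$. Case (a) now follows from Bernstein's theorem that $E\gtrsim1/D$ for $f(a)=|a-1/2|$ on $[0,1]$.

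For (b), suppose that a polynomial $P$ of degree at most $D$ were within $1/8$ of $t/a$ on $[t,1]$. Then $P(t)-P(2t)\ge1/4$. But the Markov brothers' inequality gives $|P'|\le3D^2$, so that $P(t)-P(2t)\le3/16$, a contradiction.

Hence there are moment-matched measures $\tilde\pi_0,\tilde\pi_1$ on $[t,1]$ whose integrals of $t/a$ differ by at least $1/4$. Let $\pi_\iota(\mathrm da)=(t/a)\,\tilde\pi_\iota(\mathrm da)$ on $[t,1]$, and put the remaining mass at $0$. The moments still match and both means equal $t$. Finally, $\int(a-t)_+\,\mathrm d\pi_\iota=t-t\int(t/a)\,\mathrm d\tilde\pi_\iota$. ∎

*Step 1: Reduction to a matrix model.* Take $\mu=0$ and $Z=\sum_{l\le m}\xi_le_l$, where $\xi\sim\mathcal N(0,\Sigma)$ and the $e_l$ are as in Section 3.1. The vectors $v_l=(e_l(x_j))_{j\le p}$ are orthogonal, and $|v_l|^2\le2\|\varphi\|_\infty^2\,p$. With $\nu=\sigma_0^2/(2\|\varphi\|_\infty^2\,p)$ it follows that $\nu\sum_lv_lv_l^\top\preceq\sigma_0^2I$.

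An observed curve can therefore be generated from $X\sim\mathcal N(0,\Sigma+\nu I_m)$, by adding to $\sum_lX_lv_l$ an independent Gaussian vector whose law does not depend on $\Sigma$. So we may assume that $n$ copies of $X$ are observed.

*Step 2: The priors.* Let $D=\lceil2\log_2(np)\rceil$, and take $t,\Delta,\pi_0,\pi_1$ from either case of Lemma 8. Let $m$ be the largest even integer not exceeding $c_1(np^2/t^2)^{1/(2\gamma+3)}$, for a small constant $c_1$. Then $m$ grows faster than any power of $D$. By (6) and $\gamma>1/2$, we have $m\le n$ for large $n$.

Put $s=\nu\sqrt{m/(8n)}$, so that $st\asymp c_1^{\gamma+3/2}m^{-\gamma-1}$. Under prior $\iota\in\{0,1\}$ let
$$\Sigma=s\sum_{l\le m/2}a_l\,u_lu_l^\top,$$
where the $a_l$ are i.i.d. with law $\pi_\iota$, and the $u_l$ are columns of an independent Haar orthogonal matrix.

Each diagonal entry of $\Sigma$ is distributed as $s\sum_{l\le m/2}a_lG_l^2\big/\sum_{l\le m}G_l^2$, with independent standard normal $G_l$. By Markov's inequality for fourth central moments, the sum in the numerator exceeds $2tm$, or the denominator is below $m/2$, with probability $\lesssim m^{-2}t^{-4}$. Hence
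$$\max_{l,l'}|\Sigma_{ll'}|=\max_l\Sigma_{ll}\le4st$$
with probability $1-O(m^{-1}t^{-4})$. By (5), for small $c_1$ both priors give probability $1-o(1)$ to $\mathcal P_{\mathcal G}(\gamma;L)$.

*Step 3: The two mixtures are close.* Change the law of the $a_l$ from $\pi_0$ to $\pi_1$ one index at a time. When changing $a_l$, condition on all other pairs $(a_{l'},u_{l'})$. Then $u_l$ is uniform on the unit sphere of a fixed subspace of dimension $d=m/2+1\le n$. The components of the observations orthogonal to this subspace are independent of the rest, and their law does not involve $(a_l,u_l)$.

Within the subspace, the rescaled observations form a sample from $\mathcal N(0,I_d+\theta a\,uu^\top)$, where $\theta=s/\nu$ satisfies $\theta^2\le d/(4n)$. Let $\mathcal L_{a,u}$ be its likelihood ratio with respect to $\mathbb P_0=\mathcal N(0,I_d)^{\otimes n}$. A standard Gaussian integral (cf. Cai and Ma, 2013) gives
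$$\mathbb E_0[\mathcal L_{a,u}\mathcal L_{a',u'}]=\big(1-\theta^2aa'\langle u,u'\rangle^2\big)^{-n/2}.$$
For independent uniform $u,u'$ we have $\mathbb E\langle u,u'\rangle^{2j}=(1/2)_j/(d/2)_j$, where $(x)_j$ is the rising factorial. The two mixed likelihood ratios thus satisfy
$$\mathbb E_0(\mathcal L_{\pi_1}-\mathcal L_{\pi_0})^2=\sum_{j>D}\frac{(n/2)_j\,(1/2)_j}{j!\,(d/2)_j}\,\theta^{2j}\Big(\int a^j\,\mathrm d(\pi_1-\pi_0)\Big)^2\le\sum_{j>D}\Big(\frac{n\theta^2}d\Big)^j\le4^{-D}.$$
Summing over $l$, the total variation distance between the laws of the data under the two priors is at most $m2^{-D}\to0$.

*Step 4: Separation.* With $V_0=0$, consider
$$F=\sup_{K\ge0}\,(V_K-Kst)=\sum_k(\lambda_k-st)_+=s\sum_{l\le m/2}(a_l-t)_+.$$
Any $\hat V$ yields an estimator $\hat F$ with $|\hat F-F|\le\sup_K|\hat V_K-V_K|$. The two prior means of $F$ differ by at least $g=ms\Delta/2$, and the prior standard deviations are at most $s\sqrt m=o(g)$.

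Suppose that $\mathbb P(|\hat F-F|\ge g/4)\le1/4$ throughout the class. Choosing the prior mean nearer to $\hat F$ would then give a test whose error probabilities sum to at most $1/2+o(1)$. This contradicts Step 3.

Finally, $g\asymp m^{-\gamma}\Delta/t$. This is of order $(np^2)^{-\gamma/(2\gamma+3)}/D$ in case (a), and of order $(np^2D^4)^{-\gamma/(2\gamma+3)}$ in case (b). The larger of the two is of order $b_{n,p}$. ∎

*Proof of (4).* Use Step 1 with an even $m\asymp(np^2)^{1/(2\gamma+3)}$ and $\Sigma=c\,\nu\sqrt{m/n}\,\Pi$, where $\Pi$ is an orthogonal projection of rank $m/2$. By (5) these processes are in the class for small $c$. Their Kullback–Leibler divergence from the case $\Sigma=0$ is at most $c^2m^2/8$.

For an absolute constant $c'>0$ and large $m$, there are at least $\exp(c'm^2)$ such projections at mutual trace-norm distance at least $c'm$ (Pajor, 1998). For small $c$, Fano's lemma gives the lower bound $\nu m^{3/2}n^{-1/2}\asymp m^{-\gamma}$. ∎

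### 3.3 Proof of Theorem 4

We first pass to a sequence model.

**Lemma 9.** *Let $\gamma>0$, let Assumption 1 hold, and let $p$ be large. From the data one can compute $\lfloor n/2\rfloor$ i.i.d. vectors $X_i\sim\mathcal N(0,\Sigma+\Xi)$ in $\mathbb R^p$. Here $\Xi\succeq0$ is known and $\|\Xi\|\lesssim1/p$. The matrix $\Sigma\succeq0$ depends only on the values $\Gamma(x_j,x_{j'})$, and*
$$\sum_{l\ge k}\Sigma_{ll}\lesssim k^{-\gamma}\quad(k\ge1), \tag{7}$$
$$\|\lambda(\Sigma)-\lambda\|_{\ell_1}\lesssim d_p,\qquad\|\lambda(\Sigma)-\lambda\|_{\ell_2}+|\operatorname{tr}\Sigma-V_\infty|\lesssim p^{-\gamma}. \tag{8}$$

*Proof.* Partition $[0,1]$ into cells of equal length $w$. Let $Q$ be piecewise Lagrange interpolation at $r+1$ nodes per cell, with mutual distances $\gtrsim w$. Then $Q$ is bounded in the supremum norm, and it approximates $\gamma$-Hölder functions with error $\lesssim w^\gamma$. Put $R=QZ-Z$. Applying $Q-I$ to one argument of $\Gamma$, and then also to the other, gives
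$$\sup_{x,y}|\mathbb E[Z(x)R(y)]|+\sup_{x,y}|\mathbb E[R(x)R(y)]|\lesssim w^\gamma. \tag{9}$$

Choose an orthonormal basis $(\psi_l)$ of $L_2[0,1]$ such that, for each $j$, the first $(r+1)2^j$ elements span the piecewise polynomials of degree at most $r$ on the $j$-th dyadic partition. Let $P_k$ be the projection onto the span of $\psi_1,\dots,\psi_k$. Then (9) for dyadic partitions implies
$$\mathbb E\|Z-P_kZ\|_{L_2}^2\lesssim k^{-\gamma}. \tag{10}$$
This is a form of the classical eigenvalue bound for smooth positive definite kernels (Reade, 1983; Kühn, 1987).

By Assumption 1 we can now fix a $Q$ with $w\asymp1/p$ whose nodes are design points. It acts on data vectors $y\in\mathbb R^p$, and $\|Qy\|_{L_2}^2\lesssim|y|^2/p$. Let $X_i$ consist of the first $p$ basis coefficients of $Q(Y_{2i,\cdot}-Y_{2i-1,\cdot})/\sqrt2$. The errors contribute a matrix $\Xi$ as stated. The process contributes the compression $\Sigma$ of the covariance operator $\tilde T$ of $QZ$.

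By (9) and (10), $\mathbb E\|(I-P_k)QZ\|_{L_2}^2\lesssim k^{-\gamma}$ for $k\le p$. This proves (7). Compression cannot increase eigenvalues, so it also gives
$$\|\lambda(\tilde T)-\lambda(\Sigma)\|_{\ell_1}=\operatorname{tr}\tilde T-\operatorname{tr}\Sigma\lesssim p^{-\gamma}.$$
By (9), the kernel of $\tilde T$ is uniformly within $O(p^{-\gamma})$ of $\Gamma$. Together with (3), this proves the second part of (8).

For the first part write $\tilde T-T_\Gamma=A+A^*+\mathbb E[R\otimes R]$, where $A$ has kernel $\mathbb E[Z(x)R(y)]$. The last term has trace norm $\lesssim p^{-\gamma}$. By (9), (10) and the Cauchy–Schwarz inequality,
$$\|A\|_{\rm tr}\le\sqrt k\,\|P_kA\|_{\rm HS}+\mathbb E\big[\|Z-P_kZ\|_{L_2}\|R\|_{L_2}\big]\lesssim\sqrt k\,p^{-\gamma}+(kp)^{-\gamma/2}.$$
For $k\asymp p^{\gamma/(\gamma+1)}$ this is of order $d_p$, and (3) concludes the proof. ∎

From now on $n$ denotes the number of vectors $X_i$, and we pad them with zeros to infinite sequences. Let $\Sigma_M$ be the leading $M\times M$ block of $\Sigma$. Let $\hat\Sigma_{M,n'}$ be the same block of $\frac1{n'}\sum_{i\le n'}X_iX_i^\top-\Xi$, and write $\hat\Sigma_M=\hat\Sigma_{M,n}$.

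Both $\mathbb E\|\hat\Sigma_p-\Sigma_p\|_{\rm HS}^2$ and $\operatorname{Var}(\operatorname{tr}\hat\Sigma_p)$ are at most $2(\operatorname{tr}(\Sigma+\Xi))^2/n\lesssim1/n$. With (3) and (8), this gives the claims on $\ell_2$ and $V_\infty$ in Remark 2.

We shall use the bound of Koltchinskii and Lounici (2017) in moment form. For the sample covariance $\hat S$ of $n$ i.i.d. $\mathcal N(0,S)$ vectors and $q\ge1$, with an absolute constant $C$,
$$\big(\mathbb E\|\hat S-S\|^q\big)^{1/q}\le C\bigg(\sqrt{\frac{\|S\|\,(\operatorname{tr}S+q\|S\|)}n}+\frac{\operatorname{tr}S+q\|S\|}n\bigg). \tag{11}$$
Set
$$m=(np^2)^{1/(2\gamma+3)},\qquad\delta=\frac1{p\sqrt n}=m^{-\gamma-3/2},$$
and fix $b$ with $1/2<b<\min(\gamma,1)$.

**Lemma 10.** *For $K\le M\le n$,*
$$\mathbb E\sum_{j\le K}|\lambda_j(\hat\Sigma_M)-\lambda_j(\Sigma)|\lesssim M^{-\gamma}+n^{-1/2}+\delta K\sqrt M+\delta M^{2-b}.$$

*Proof.* By (7), replacing $\Sigma$ with $\Sigma_M$ costs $O(M^{-\gamma})$. Split $X_i$ into its independent process and error parts. Then $\hat\Sigma_M-\Sigma_M=F_1+F_2+F_2^\top+F_3$, where $F_1$ and $F_3$ are the centered sample covariances of the two parts and $F_2$ is their sample cross-covariance. By (3) for the Ky Fan $K$-norm, it suffices to bound $\|F_1\|_{\rm tr}+2\|F_2\|_{\rm tr}+K\|F_3\|$.

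Let $\Lambda=\operatorname{diag}(l^b)_{l\le M}$, so that $\operatorname{tr}(\Lambda\Sigma_M)\lesssim1$ by (7). Hölder's inequality for Schatten norms gives
$$\mathbb E\|F_1\|_{\rm tr}\le(\operatorname{tr}\Lambda^{-2})^{1/2}\,\mathbb E\|\Lambda^{1/2}F_1\Lambda^{1/2}\|_{\rm HS}\lesssim n^{-1/2},$$
$$\mathbb E\|F_2\|_{\rm tr}\le(\operatorname{tr}\Lambda^{-1})^{1/2}\,\mathbb E\|\Lambda^{1/2}F_2\|_{\rm HS}\lesssim\Big(\frac{M^{2-b}}{np}\Big)^{1/2}\le n^{-1/2}+\delta M^{2-b}.$$
Finally, $\mathbb E\|F_3\|\lesssim\delta\sqrt M$ by (11). ∎

The next two lemmas are proved in the appendix.

**Lemma 11.** *Let $a\ge2$ and $D\ge1$ be integers, let $\tau,s>0$, and put $\varrho=D^{-1}\min(s/\tau,\sqrt{s/\tau})$. There is a function*
$$h(x)=\operatorname{Re}P\Big(\frac s{x-\zeta}\Big)+c_\zeta\arg(x-\zeta)$$
*such that for all $x\ge0$,*
$$|h(x)-1_{x>\tau}|\le C_a\Big[\Big(1+\frac{\min(|x/\tau-1|,1)}{\varrho}\Big)^{-a}+D^{-a}\Big].$$
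*Here $(\zeta,c_\zeta)$ is $(-s,0)$ or $(\tau+\mathrm is,1/\pi)$. Further, $P$ is a complex polynomial of degree at most $D$ whose coefficients have absolute sum at most $C^D$, for an absolute constant $C$.*

We redefine $h(x)=0$ for real $x$ with $|x-\zeta|<s/2$. This does not change $h$ on $[0,\infty)$.

**Lemma 12.** *Let $h$ be as above and let $B\succeq0$ be an $M\times M$ matrix. Let $\hat B_{n'}=B+\frac1{n'}\sum_{i\le n'}(\xi_i\xi_i^\top-S)$ with i.i.d. $\xi_i\sim\mathcal N(0,S)$. Put $H=|B-\zeta I|^{-1/2}$, and suppose that for some $\eta\le1$ and $2D\le\omega\le n$,*
$$\|HSH\|\le\eta\sqrt{n/\omega},\qquad\operatorname{tr}(HSH)\le\eta\sqrt{n\omega}. \tag{12}$$
*With $l,l'$ ranging over $\{D+1,\dots,2D\}$, let $n_l=l\lfloor n/(2D)\rfloor$ and $c_l=\prod_{l'\ne l}l/(l-l')$. Then, for an absolute constant $C_*\ge2$,*
$$\mathbb E\Big|\sum_lc_l\operatorname{tr}h(\hat B_{n_l})-\operatorname{tr}h(B)\Big|\le M\,C_*^D\,(\eta^D+\omega^{-1/2}).$$

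*Proof of Theorem 4.* By (8) it suffices to estimate $\lambda(\Sigma)$. Ky Fan's principle and (7) give $\sum_{j\ge k}\lambda_j(\Sigma)\lesssim k^{-\gamma}$.

If $m\ge n^{1/(2\gamma)}$, apply Lemma 10 with $K=M=\lfloor n^{1/(2\gamma)}\rfloor$, and estimate the remaining eigenvalues by $0$. Since $\delta M^{3/2}\le m^{-\gamma}\le n^{-1/2}$, the risk is $O(n^{-1/2})$.

So assume that $n>m^{2\gamma}$ and that $m$ is large. Set $D=\lfloor\log m/(4\log C_*)\rfloor\asymp\log(np)$.

*Step 1: Counting functions.* Let $N(\tau)=\#\{j:\lambda_j(\Sigma)>\tau\}$. Given an estimator $\hat N$, round it to the nearest non-negative integer, which at most doubles its error. Let $\hat\lambda_j$ be the Lebesgue measure of $\{\tau>0:\hat N(\tau)\ge j\}$. Then
$$\|\hat\lambda-\lambda(\Sigma)\|_{\ell_1}\le\int_0^\infty|\hat N(\tau)-N(\tau)|\,\mathrm d\tau,$$
so it suffices to construct $\hat N$. With $\tau_k=k^{-\gamma-1}$ we have
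$$\sum_j\min(\lambda_j(\Sigma),\tau_k)\lesssim k^{-\gamma},\qquad\text{and hence}\qquad N(\tau_k)\lesssim k. \tag{13}$$
Let $k$ run through the powers of two in $[m/D^2,\ mD^{4/(2\gamma+3)}]$. The intervals $J_k=(\tau_{2k},\tau_k]$ partition an interval $(\tau_-,\tau_+]$.

For $\tau\le\tau_-$ put $\hat N(\tau)=0$. By (13), this range contributes $O(m^{-\gamma}D^{-4\gamma/(2\gamma+3)})$.

For $\tau>\tau_+$, (13) gives $N(\tau)\le K$ for some $K\asymp m/D^2$. Put $\hat N(\tau)=\#\{j\le K:\lambda_j(\hat\Sigma_M)>\tau\}$ with $M=\lceil mD^{1/\gamma}\rceil$. By Lemma 10, this range contributes at most a constant times
$$n^{-1/2}+m^{-\gamma}\big(D^{-1}+D^{-2+1/(2\gamma)}+m^{1/2-b}D^{2/\gamma}\big)\lesssim n^{-1/2}+m^{-\gamma}/D.$$

*Step 2: The estimator on $J_k$.* Let
$$(\beta,\vartheta)=\Big(\frac12,\frac1{4\gamma}\Big)\ \text{ if }\gamma\le1,\qquad(\beta,\vartheta)=\Big(\frac{1+\gamma}2,0\Big)\ \text{ if }\gamma>1.$$
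In both cases $\beta<\gamma$. Define
$$\chi=(k/m)^{\gamma+3/2}\le D^2,\qquad\rho=\rho_k=\min\Big((\chi/D)^{\frac1{1+\vartheta}},\ (\chi/D^2)^{\frac1{2+\vartheta}}\Big)\le1,$$
$$M=\lceil k\rho^{-1/\gamma}\rceil,\qquad\omega=k\rho^{-2\vartheta},\qquad W=I_M+W',\qquad W'=\operatorname{diag}\big((l/k)^\beta1_{l>k}\big)_{l\le M}.$$
The quantities $\chi$, $\rho$, $M/m$ and $\omega/m$ lie between $D^{-C}$ and $D^C$, where $C$ depends only on $\gamma$. Direct summation and (7) give
$$\|W\|\lesssim\rho^{-\beta/\gamma},\qquad\operatorname{tr}W^{-1}\lesssim\omega,\qquad\operatorname{tr}(W'\Sigma_M)\lesssim k^{-\gamma}. \tag{14}$$

For $\tau\in J_k$ put
$$B=B_\tau=W^{-1/2}\Sigma_MW^{-1/2}+\tau(I-W^{-1})\succeq0,$$
and define $\hat B_{n'}$ in the same way from $\hat\Sigma_{M,n'}$. Let $s=A\tau\chi\rho^{-\vartheta}$, with a constant $A\ge1$ to be chosen. Then $s\asymp A\delta\sqrt\omega$. By the definition of $\rho$, the number $\chi\rho^{-\vartheta}$ equals $D\rho$ or $(D\rho)^2$. Hence $\varrho\le A\rho$ in Lemma 11.

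Take $h=h_\tau$ from that lemma, with a sufficiently large $a=a(\gamma)$, and set
$$\hat N(\tau)=\sum_lc_l\operatorname{tr}h(\hat B_{n_l}).$$
In Steps 3 and 4 we show that
$$\mathbb E\int_{J_k}|\hat N(\tau)-N(\tau)|\,\mathrm d\tau\lesssim\rho_k\,k^{-\gamma}. \tag{15}$$

*Step 3: The stochastic error.* We apply Lemma 12 with
$$S=W^{-1/2}(\Sigma_M+\Xi_M)W^{-1/2}\preceq B+Cp^{-1}W^{-1}.$$
We have $\|H\|^2\le1/s$ and $\|HBH\|\le1+|\zeta|/s\le D^C$. Further, $(ps)^{-1}\asymp A^{-1}\sqrt{n/\omega}$. By (14),
$$\|HSH\|\le D^C+CA^{-1}\sqrt{n/\omega},\qquad\operatorname{tr}(HSH)\le MD^C+CA^{-1}\sqrt{n\omega}.$$
Since $n>m^{2\gamma}$ and $\gamma>1/2$, the first term in each bound is negligible for large $m$. So (12) holds with $\eta=1/(2C_*)$ if $A$ is large enough.

As $C_*^D\le m^{1/4}$, Lemma 12 gives $\mathbb E|\hat N(\tau)-\operatorname{tr}h(B)|\lesssim Mm^{-c}$ for some $c>0$. The integral of this bound over $J_k$ is $\lesssim k^{-\gamma}D^Cm^{-c}\lesssim\rho k^{-\gamma}$.

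*Step 4: The approximation error.* Let $N_M$ be the counting function of $\Sigma_M$. Then
$$\int_0^\infty|N-N_M|=\operatorname{tr}\Sigma-\operatorname{tr}\Sigma_M\lesssim M^{-\gamma}\le\rho k^{-\gamma}.$$
Since $B-\tau I=W^{-1/2}(\Sigma_M-\tau I)W^{-1/2}$, the law of inertia shows that $B$ has exactly $N_M(\tau)$ eigenvalues above $\tau$.

Let $N^t(\tau)$ be the number of eigenvalues of $B_\tau$ in $((1-t)\tau,(1+t)\tau]$. We claim that
$$\int_{J_k}N^t(\tau)\,\mathrm d\tau\lesssim t\,k^{-\gamma}\qquad\text{for }0<t\le t_0:=\frac1{4\|W\|}. \tag{16}$$
Indeed, $B-(1\pm t)\tau I$ is congruent to $\Sigma_M-\tau(I\pm tW)$. So $B$ has as many eigenvalues above $(1\pm t)\tau$ as $\Sigma_M^{1/2}(I\pm tW)^{-1}\Sigma_M^{1/2}$ has above $\tau$. Moreover,
$$0\preceq I-2tW\preceq(I+tW)^{-1}\preceq(I-tW)^{-1}\preceq I+2tW.$$
If $\lambda_j^\pm$ denote the eigenvalues of $\Sigma_M^{1/2}(I\pm2tW)\Sigma_M^{1/2}$, the integral in (16) is therefore at most
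$$\sum_j\big[\min(\lambda_j^+,\tau_k)-\min(\lambda_j^-,\tau_k)\big].$$
By (3) and (14),
$$\sum_j\big|\lambda_j^\pm-(1\pm2t)\lambda_j(\Sigma_M)\big|\le2t\operatorname{tr}(W'\Sigma_M)\lesssim tk^{-\gamma}.$$
For $x\ge0$ and $t\le1/4$ we also have
$$\min((1+2t)x,\tau_k)-\min((1-2t)x,\tau_k)\le8t\min(x,\tau_k).$$
Now (13) yields (16).

Put $\phi(t)=(1+t/\rho)^{-a}$. For $y\ge0$,
$$\phi(\min(y,1))\le\phi(t_0)+\int_0^{t_0}|\phi'(t)|\,1_{y<t}\,\mathrm dt.$$
Apply this with $y=|x/\tau-1|$ to each eigenvalue $x$ of $B_\tau$. By Lemma 11, (14) and (16),
$$\begin{aligned}\int_{J_k}|\operatorname{tr}h_\tau(B_\tau)-N_M(\tau)|\,\mathrm d\tau&\lesssim k^{-\gamma}\int_0^\infty t\,|\phi'(t)|\,\mathrm dt+\tau_kM\big(\phi(t_0)+D^{-a}\big)\\&\lesssim k^{-\gamma}\Big[\rho+\rho^{-1/\gamma}\big(\rho^{a(1-\beta/\gamma)}+D^{-a}\big)\Big].\end{aligned}$$
Since $\beta<\gamma$ and $\rho\ge D^{-C}$, this is $O(\rho k^{-\gamma})$ for sufficiently large $a$. This proves (15).

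*Step 5: Summation.* With $\alpha=2\gamma/(2\gamma+3)$ we have $k^{-\gamma}=m^{-\gamma}\chi^{-\alpha}$. As $k$ varies, $\chi$ runs through a geometric sequence bounded by $D^2$.

Let $\gamma<3/2$. Then $\alpha<1/(2+\vartheta)$; for $\gamma\le1$ this holds because $\alpha\le2/5$ and $\vartheta<1/2$. The second expression in the definition of $\rho_k$ gives
$$\sum_k\rho_kk^{-\gamma}\lesssim m^{-\gamma}D^{-2\alpha}.$$

Let $\gamma\ge3/2$. Then $\rho_k=\min(\chi,\sqrt\chi)/D$ and $1/2\le\alpha<1$. The sum is $O(m^{-\gamma}/D)$ if $\gamma>3/2$, and $O(m^{-\gamma}D^{-1}\log D)$ if $\gamma=3/2$.

Adding the contributions from Step 1 and from (8) proves the theorem. ∎

## A Proofs of the technical lemmas

*Proof of Lemma 11.* Let $\mathcal J$ be the Jackson kernel proportional to $(\sin(D'\theta/2)/\sin(\theta/2))^{2a}$, where $D'=\lfloor D/a\rfloor+1$, normalized to have integral one on $[-\pi,\pi]$. It is an even, non-negative trigonometric polynomial of degree at most $D$. Its mass outside $[-t,t]$ is at most $C_a(1+Dt)^{-a}$.

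If $f$ is $2\pi$-periodic with values in $[0,1]$, then $f*\mathcal J$ has degree at most $D$ and Fourier coefficients bounded by one. If in addition $f$ is affine on $(\theta-t,\theta+t)$, then by evenness of $\mathcal J$,
$$|f*\mathcal J(\theta)-f(\theta)|\le C_a(1+Dt)^{-a}. \tag{17}$$

*Case $s\ge\tau$.* Take $\zeta=-s$ and $\theta(x)=2\arctan\sqrt{x/s}$, so that $\cos\theta(x)=2s/(x-\zeta)-1$. Let $f(\theta)=1_{|\theta|>\theta(\tau)}$ on $[-\pi,\pi]$, and put $h(x)=f*\mathcal J(\theta(x))$.

Since $f$ is even, $h$ is a combination of Chebyshev polynomials in $\cos\theta(x)$ with bounded coefficients, and so it has the required form. On $(0,2\tau]$ we have $\theta'\gtrsim(\tau s)^{-1/2}$. Hence
$$D\,|\theta(x)-\theta(\tau)|\gtrsim\min(|x/\tau-1|,1)/\varrho,$$
and (17) gives the claim.

*Case $s<\tau$.* Take $\zeta=\tau+\mathrm is$ and $\theta(x)=2\arctan((x-\tau)/s)$. Then
$$e^{-\mathrm i\theta(x)}=-1-\frac{2\mathrm is}{x-\zeta},\qquad\frac{\theta(x)}{2\pi}=\frac12+\frac1\pi\arg(x-\zeta).$$
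Let $f(\theta)=1_{\theta>0}-\theta/(2\pi)$ on $[-\pi,\pi]$. Its periodic extension is affine between consecutive multiples of $2\pi$. The function
$$h(x)=f*\mathcal J(\theta(x))+\frac{\theta(x)}{2\pi}$$
has the required form. The claim follows from (17), since $|\theta(x)|\gtrsim\min(|x-\tau|/s,1)$. ∎

*Proof of Lemma 12.* In this proof $C$ denotes absolute constants. Put $S'=HSH$ and $E_{n'}=H(\hat B_{n'}-B)H$. All $n_l$ lie in $[n/4,n]$. For $n'$ in this range, (11) and (12) give
$$(\mathbb E\|E_{n'}\|^q)^{1/q}\le C\eta,\qquad1\le q\le2D+2. \tag{18}$$

*Expansion.* Write $B-\zeta I=H^{-1}UH^{-1}$ with $U$ unitary. For complex matrices $E$ with $\|E\|<1$ define
$$\Phi(E)=\operatorname{tr}P\big(sH(U+E)^{-1}H\big)+c_\zeta\operatorname{tr}\arg(B-\zeta I)-\mathrm ic_\zeta\operatorname{tr}\log(I+U^{-1}E).$$
This function is holomorphic. For $\|E\|\le1/2$ we have $\|sH(U+E)^{-1}H\|\le2$, and so $|\Phi(E)|\le MC^D$.

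Let $E$ be real symmetric with $\|E\|\le1/2$, and put $B_E=B+H^{-1}EH^{-1}$. Then $(B_E-\zeta I)^{-1}=H(U+E)^{-1}H$, so the eigenvalues of $B_E$ have distance at least $s/2$ from $\zeta$. Following the argument of $\det(B_{tE}-\zeta I)$ continuously for $t\in[0,1]$, we obtain $\operatorname{Re}\Phi(E)=\operatorname{tr}h(B_E)$.

Let $\Phi_j$ be the homogeneous part of $\Phi$ of degree $j$. Cauchy's estimates give, for all $E$ and $F$,
$$|\Phi_j(E)|\le MC^D(2\|E\|)^j,\qquad|\mathrm d\Phi_j(E)[F]|\le MC^D4^j\|E\|^{j-1}\|F\|. \tag{19}$$
Consequently, for every real symmetric $E$,
$$\Big|\operatorname{tr}h(B_E)-\operatorname{tr}h(B)-\sum_{j=1}^D\operatorname{Re}\Phi_j(E)\Big|\le MC^D\|E\|^{D+1}. \tag{20}$$
For $\|E\|\le1/4$ this follows by summing (19) over $j>D$. For $\|E\|>1/4$ we bound each term on the left separately, using (19) and $\sup_{\mathbb R}|h|\le C^D$. By (18), the remainder (20) at $E=E_{n'}$ has expectation at most $MC^D\eta^D$.

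*Variance.* Write $E_{n'}=S'^{1/2}GG^\top S'^{1/2}/n'-S'$, with a standard Gaussian $M\times n'$ matrix $G$. Consider the differential of $G\mapsto E_{n'}$, from the Hilbert–Schmidt norm to the operator norm. By (12), its norm is at most
$$2\big(\|S'\|\,\|S'+E_{n'}\|/n'\big)^{1/2}\le C\omega^{-1/2}(1+\|E_{n'}\|).$$
The Gaussian Poincaré inequality, (18) and (19) now show that $\operatorname{Re}\Phi_j(E_{n'})$ has standard deviation at most $MC^D\omega^{-1/2}$ for $1\le j\le D$.

*Bias.* The matrix $E_{n'}$ is an average of $n'$ i.i.d. centered matrices. Expand $\Phi_j(E_{n'})$ multilinearly, and group the terms by their pattern of equal indices. A pattern with $k$ distinct indices has weight $n'(n'-1)\cdots(n'-k+1)/n'^j$. Its expectation vanishes unless every index is repeated, which forces $k\le j/2$.

Thus for $1\le j\le D$, the expectation $\mathbb E\Phi_j(E_{n'})$ is a polynomial in $1/n'$ of degree at most $D-1$, with zero constant term and with coefficients not depending on $n'$. The $c_l$ are the Lagrange weights for extrapolating from the $D$ points $1/n_l$ to $0$. Hence $\sum_lc_l=1$ and $\sum_lc_l\,\mathbb E\Phi_j(E_{n_l})=0$. Finally,
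$$\sum_l|c_l|\le\frac{(2D)^{D-1}\,2^{D-1}}{(D-1)!}\le(4e)^D.$$
Multiplying the remainder and standard deviation bounds by this sum proves the lemma. ∎
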